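# Adaptive Search with an N-Element Array: Sharp Gain Exponents for Any Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive search saves energy by moving it onto a small, unknown region of interest (ROI). Its analysis usually assumes that the energy sent to each of $Q$ cells can be set separately. A transmitter with $N<Q$ elements cannot do this. We determine what such a transmitter can gain, over all adaptive beamforming policies and for any number of steps. The cells are independent, the noise is Gaussian, and there are $K$ targets on average, with bounded positive amplitudes whose minimum is one. The steering vectors form an equal-norm tight frame, and the transmitter and receiver jointly resolve the cells. We let $N$ and $K$ grow as powers of $Q$, and the per-cell signal to noise ratio $s$ as $\log Q$. With three or more steps, the best gain over an exhaustive search is, up to a factor $Q^{o(1)}$,

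$$\min\Big\{\max(1,N/K),\ \exp\Big[\big(\sqrt{s/2}-\sqrt{\log(Q/N)}\big)_+^2\Big]\Big\}.$$

Thus polynomial gains begin at the threshold $s=2\log(Q/N)$, whatever the array geometry. We also find the two-step exponent. Under further conditions on the amplitudes or the receiver, we find the optimal exponents for estimating the ROI content and for locating the ROI. The lower bounds rest on a non-asymptotic inequality, valid for every scene and receiver, that limits the energy a target can attract before its likelihood ratio is large.

## I. Introduction

Bashan, Raich and Hero [1] asked how a fixed energy budget should be spent when only a small and unknown part of a scene matters. They charged each ROI cell the reciprocal of the energy it receives, and derived a two-step policy, ARAP, for this cost. At high signal to noise ratio (SNR), its gain over an exhaustive search approaches $Q/K$, the ratio of scene size to ROI size.

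That gain requires an independent energy control for every cell. The radar and microwave systems that motivate [1] have no such control. A radar may resolve millions of cells with a few hundred transmit elements, and a beam aimed at one cell illuminates many others. On the other hand, the array can form several beams at once, place nulls, and redesign its pattern after every pulse. We ask how much of the adaptive gain survives, at what SNR it appears, and how many steps it takes.

The difficulty is the lower bound. The usual arguments in adaptive sensing rely on the fact that the energies of the cells add up to the budget. This fact is the same for every $N$, so it cannot reveal the effect of the array. One must instead show that no policy can arrange for its many false leads to line up with a few beams.

Our contribution has two parts.

(i) We prove an inequality (Theorem 1) for all policies, scenes and receivers, assuming Gaussian noise and steering vectors that form an equal-norm tight frame. When the cells are resolved, it says that a target receives on average no more than its uniform share of energy until its likelihood ratio approaches $Q/(N\log N)$.

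(ii) Under the assumptions of Section II-A, we match the resulting bounds with explicit policies. This gives the exponent of the optimal gain for every number of steps (Theorem 2), and the exponents for estimation and detection (Theorems 4 and 5). Three steps always attain the optimal gain exponent. Two steps attain it exactly when the optimal gain is at most about $Q/N$, or when they already reach the gain exponent of an oracle.

Section II sets up the model. Section III contains the inequality and the policies, and Section IV compares their performance. Section V treats a phased array, and Section VI concludes. The remaining proofs are in the appendices.

### A. Related work

Wei and Hero extended ARAP to more steps by open-loop feedback control [2]. They also bounded the two-step gain through a Bhattacharyya coefficient [3], leaving tight bounds for more steps open. For $N=Q$, our two-step exponent is the one this coefficient predicts. Posner [4] and Bashan, Newstadt and Hero [5] allow wide beams, but single cells can still be addressed.

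For support recovery, Haupt, Castro and Nowak [6] showed that distilled sensing removes the factor $\log Q$ from the required SNR. Malloy and Nowak [7] and Castro [8] identified $2\log K$ as the level for exact recovery. The non-adaptive level is $2(\sqrt{\log Q}+\sqrt{\log K})^2$, and the non-adaptive Hamming risk is also known [9], [10]. Theorem 5 joins these two ends. Arias-Castro, Candès and Davenport [11] bound the risk of arbitrary adaptive linear measurements, which is a case of our model with $N=Q$.

The closest work on physical restrictions is by Davenport, Massimino, Needell and Woolf [12]. They choose measurements from a finite ensemble, and show that Fourier and restricted-isometry ensembles allow little gain even when the support is known. Our threshold is a different obstruction: an oracle gains a power of $Q$, yet no policy that has to find the ROI can do so. Multistage beamformer design for estimating target parameters is studied in [13].

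Several of our tools are borrowed. The trace exponential comes from matrix concentration [14], and Itô calculus on trace potentials is familiar from stochastic localization [15]. Truncated likelihood ratios are used against adaptive queries in [16]. The first-order efficiency of three stages for a single hypothesis test is due to Lorden [17].

## II. Problem formulation

The scene is $X=(X_1,\dots,X_Q)'$ with $X_i=I_i\theta_i$. The $I_i$ are Bernoulli($p$), the $\theta_i$ have law $F$, and all are independent. The ROI is $\Psi=\{i:I_i=1\}$, and $K=pQ$. Logarithms are natural, matrix norms are spectral, and $e_i$ denotes a standard basis vector.

Pulse $m$ is sent with weights $w_m\in\mathbb R^N$ and returns

$$y_m=\sum_{i=1}^Q h_i\,(a_i'w_m)\,X_i+\omega_m\in\mathbb R^R, \tag{1}$$

where the $\omega_m$ are independent standard Gaussian vectors. The receive signatures $h_i$ are known unit vectors. The steering vectors $a_i$ are known and satisfy

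$$\|a_i\|^2=N,\qquad \sum_i a_ia_i'=Q\,\mathrm I_N. \tag{2}$$

Thus every cell can be focused on equally well, and a pulse delivers mean energy $\|w_m\|^2$ per cell. Complex arrays are treated in Appendix V.

A *policy* chooses each $w_m$ from the earlier returns and an independent random seed. The number of pulses is unlimited, but every realization must obey

$$\sum_m\|w_m\|^2\le s. \tag{3}$$

A *$T$-step policy* sends $T$ finite batches of pulses, each batch being fixed before it starts. We write $T=\infty$ for unrestricted policies.

Cell $i$ receives energy $\Lambda_i=\sum_m(a_i'w_m)^2$. Hence $\sum_i\Lambda_i\le Qs$ and $\Lambda_i\le Ns$. The *exhaustive search* sends the $N$ pulses $\sqrt{s/N}\,e_m$ and gives $\Lambda_i=s$, so $s$ is the SNR per cell. We use the ROI cost of [1] (the case $\nu=1$ there) and the associated gain:

$$J=\mathrm E\sum_i\frac{I_i}{\Lambda_i},\qquad G=\frac{K/s}{J}. \tag{4}$$

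Let $G_T$ be the supremum of $G$ over $T$-step policies. Cell-by-cell control, as in [1], is the case $N=Q$, $a_i=\sqrt Q\,e_i$.

The resolution of the system is described by

$$\rho_{ij}=\frac{(a_i'a_j)(h_i'h_j)}{N},\qquad B=\|\rho\|\ge1. \tag{5}$$

Here $\rho$ is the Gram matrix of the unit vectors $a_i\otimes h_i/\sqrt N$. We have $B=1$, that is $\rho=\mathrm I$, when every pair of cells is orthogonal at the transmitter or at the receiver. This includes orthonormal $h_i$ with any array, and $N=Q$ with any receiver.

The *matched beam of strength $\ell$* for cell $i$ is $w=\sqrt\ell\,a_i/N$. It costs $\ell/N$ and delivers energy $\ell$ to that cell. Given the scene and the past, its return $y$ yields

$$\hat x_i=h_i'y/\sqrt\ell\sim\mathcal N\big((\rho X)_i,\,1/\ell\big). \tag{6}$$

By (3), all nonnegative numbers $c_i$, random or not, satisfy

$$\sum_i c_i\Lambda_i\le s\,\Big\|\sum_i c_ia_ia_i'\Big\|. \tag{7}$$

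*Lemma 1:* Every policy, even one that knows $X$, satisfies

$$\mathrm E\sum_i I_i\Lambda_i\le s\big((e-1)K+N\log N\big), \tag{8}$$

and therefore $G\le e-1+(N\log N)/K$. A policy that knows $\Psi$ can attain $G\ge N/(K+1)$.

*Proof:* For independent positive semidefinite $N\times N$ matrices $Y_i$ of norm at most $C$, the matrix Chernoff bound [14, Thm. 5.1.1] gives

$$\mathrm E\Big\|\sum_i Y_i\Big\|\le(e-1)\Big\|\sum_i\mathrm EY_i\Big\|+C\log N.$$

Taking $Y_i=I_ia_ia_i'$ and using (7) proves (8). The Cauchy–Schwarz inequality gives $K^2\le J\cdot\mathrm E\sum_i I_i\Lambda_i$. Finally, matched beams of strength $Ns/|\Psi|$ give $J\le \mathrm E|\Psi|^2/(Ns)\le K(K+1)/(Ns)$. ■

*Discussion:* The array lowers the oracle gain from $Q/K$ to about $\max(1,N/K)$. The remaining question is the price of not knowing $\Psi$.

### A. Asymptotic regime

Write $L=\log Q$. *Assumption A* consists of the following conditions as $Q\to\infty$.

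1. $F$ is fixed and supported in $[1,b]$, and $F([1,1+\epsilon])>0$ for every $\epsilon>0$. A point mass at 1 is allowed.
2. For constants $0<n\le1$, $0<k<1$ and $r>0$,
$$N=Q^{n+o(1)},\qquad K=Q^{k+o(1)},\qquad s=(2r+o(1))L.$$
3. Condition (2) holds and $B=Q^{o(1)}$.

We put $\alpha=1-n$, so that $Q/N=Q^{\alpha+o(1)}$.

## III. Search policy

### A. A limit on every search policy

It is convenient to spread pulse $m$ over the time interval $(m-1,m]$. Set $u_i(\tau)=a_i'w_m$ there, and for a fixed scene $x$ let

$$dY=\sum_i h_iu_i(\tau)x_i\,d\tau+dW,$$

where $W$ is a standard Brownian motion in $\mathbb R^R$. The unit increments of $Y$ reproduce (1), so every policy can be run on this process. Let $\mathrm P_x$ be its law, and let $\mathcal F_\tau$ be generated by the seed and by $Y$ up to time $\tau$.

Under $\mathrm P_x$, the process $Z_i(\tau)=\int_0^\tau u_ih_i'\,dW$ is a continuous martingale. Its quadratic variation is $\Lambda_i(\tau)=\int_0^\tau u_i^2\le Ns$. By Girsanov's theorem, the density of $\mathrm P_{x+ve_i}$ with respect to $\mathrm P_x$ on $\mathcal F_\tau$ is

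$$M_i(\tau)=\exp\{vZ_i(\tau)-v^2\Lambda_i(\tau)/2\}. \tag{9}$$

Because the quadratic variation is bounded, this also holds at every stopping time, finite or not.

*Theorem 1:* Assume (1)–(3). Fix any policy, scene $x\in\mathbb R^Q$, amplitude $v\in\mathbb R$, level $\kappa>1$ and stopping time $\zeta\le\infty$. Let $\sigma_i=\zeta\wedge\inf\{\tau:M_i(\tau)\ge\kappa\}$. Then

$$\frac1Q\sum_i\mathrm E_x\big[M_i(\sigma_i)\Lambda_i\big]\le s\,\Delta(\kappa),\qquad \Delta(\kappa)=\Big(1+\sqrt{\frac{\kappa BN\log N}{2Q}}\Big)^2. \tag{10}$$

In particular, $Q^{-1}\sum_i\mathrm E_{x+ve_i}[\Lambda_i(\sigma_i)]\le s\,\Delta(\kappa)$.

*Proof:* Put $m_i(\tau)=M_i(\tau\wedge\sigma_i)\in(0,\kappa]$. Then $dm_i=\gamma_ih_i'\,dW$, where $\gamma_i=vm_iu_i\mathbf 1\{\tau<\sigma_i\}$. Fix $c>0$ and define

$$\psi(m)=\frac{\log(1+cm)}{B},\qquad \Pi_i=\frac{a_ia_i'}{N},\qquad U=\sum_i\psi(m_i)\Pi_i.$$

The function $\psi$ is chosen so that $\psi''=-B(\psi')^2$. We claim that $\operatorname{tr}e^U$ is a supermartingale.

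Let $C$ be symmetric, with entries $C_{jl}$ in an eigenbasis of $U$, and let $\lambda_j$ be the eigenvalues of $U$. The logarithmic mean is at most the arithmetic mean, so

$$\frac{d^2}{dt^2}\operatorname{tr}e^{U+tC}\Big|_{t=0}=\sum_{j,l}C_{jl}^2\,\frac{e^{\lambda_j}-e^{\lambda_l}}{\lambda_j-\lambda_l}\le\operatorname{tr}(e^UC^2).$$

The quotient is read as $e^{\lambda_j}$ when the eigenvalues coincide.

Set $\beta_i=\psi'(m_i)\gamma_i$ and $C_q=\sum_i\beta_ih_{iq}\Pi_i$ for $q=1,\dots,R$. By Itô's formula, the drift of $\operatorname{tr}e^U$ is at most

$$\frac12\operatorname{tr}\Big[e^U\Big(\sum_qC_q^2-B\sum_i\beta_i^2\Pi_i\Big)\Big]. \tag{11}$$

For any $z\in\mathbb R^N$, definition (5) gives

$$z'\Big(\sum_qC_q^2\Big)z=\frac1N\sum_{i,j}\rho_{ij}(\beta_ia_i'z)(\beta_ja_j'z)\le B\sum_i\beta_i^2\,z'\Pi_iz.$$

Thus (11) is nonpositive. Since $\operatorname{tr}e^U$ is bounded, the claim follows.

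By (2), $U(0)=\psi(1)(Q/N)\mathrm I_N$. Also $U\succeq0$, so $e^{\|U\|}\le\operatorname{tr}e^U$. Jensen's inequality yields

$$\mathrm E_x\|U(\infty)\|\le\log\operatorname{tr}e^{U(0)}\le\log N+\frac{cQ}{BN}.$$

From $\log(1+y)\ge y/(1+y/2)$ we get $\psi(m)\ge cm/[B(1+c\kappa/2)]$ on $(0,\kappa]$. Therefore

$$\mathrm E_x\Big\|\frac1Q\sum_iM_i(\sigma_i)a_ia_i'\Big\|\le\Big(1+\frac{c\kappa}2\Big)\Big(1+\frac{BN\log N}{cQ}\Big).$$

The infimum of the right side over $c$ is $\Delta(\kappa)$, and (7) gives (10). The last assertion follows from (9) and $\Lambda_i(\sigma_i)\le\Lambda_i$. ■

*Discussion:* If $\kappa=o(Q/(BN\log N))$, then $\Delta(\kappa)\to1$. Evidence weaker than this cannot be turned into extra energy, because too many empty cells look equally promising and the array cannot favor them all. The theorem needs no prior, and different cells may share receiver noise.

### B. Three-step search policy

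Both policies below are for the case $k<n$ and $r>\alpha$. Fix $\epsilon\in(0,n-k)$ with $\bar\alpha:=\alpha+\epsilon<r$, and put $\mu=\sqrt{s-2}$. A step that has no cells to visit is skipped.

*Algorithm 1: Scan, confirm, measure*

*Step 1:* Run the exhaustive search with budget $\mu^2$ and compute $z_i=\mu^{-1}\sum_m(a_i'w_m)h_i'y_m$. Let $S_1=\{i:z_i>z_0\}$, where $z_0=\sqrt{2\bar\alpha L}$.

*Step 2:* Send a matched beam of strength $N/|S_1|$ to each cell of $S_1$. Let $S_2=\{i\in S_1:\hat x_i>1/2\}$.

*Step 3:* Send a matched beam of strength $N/|S_2|$ to each cell of $S_2$.

Steps 2 and 3 cost one unit each, so (3) holds.

### C. Two-step search policy

Without a confirmation step, the energy should be graded by the evidence. We use the square-root rule of [1] with a cutoff and a cap. Note that $e^{\mu z/2}$ is proportional to the square root of the likelihood ratio of a unit target.

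*Algorithm 2: Square-root beams*

*Step 1:* Compute $z_i$ as in Algorithm 1. Set $z_0=\sqrt{2\bar\alpha L}$ if $\mu^2\le8\bar\alpha L$, and $z_0=\mu/4+2\bar\alpha L/\mu$ otherwise.

*Step 2:* With $D=Q^{n-k-\epsilon}$, let

$$d_i=\min\{D,\,e^{\mu(z_i-z_0)/2}\}\,\mathbf 1\{z_i>z_0\}.$$

Send cell $i$ a matched beam of strength $Nd_i/\sum_jd_j$.

## IV. Comparison of search policies

### A. Achievable cost

Define $g_T=g_\infty$ for $T\ge3$, where

$$g_\infty=(\sqrt r-\sqrt\alpha)_+^2,\qquad g_2=\begin{cases}g_\infty,&r\le4\alpha,\\ r/2-\alpha,&r>4\alpha.\end{cases}$$

Let $\Gamma_T=\min\{g_T,\,(n-k)_+\}$.

*Theorem 2:* Under Assumption A, for every $2\le T\le\infty$,

$$G_T=Q^{\Gamma_T+o(1)}. \tag{12}$$

When $\Gamma_T>0$, this exponent is approached as $\epsilon\downarrow0$ by Algorithm 2 for $T=2$, and by Algorithm 1 for $T\ge3$.

The proof is in Appendices I and II. Below the threshold $r=\alpha$ we can say more than $G_T=Q^{o(1)}$. Let $\phi(y)=1$ for $y\le1/2$, $\phi(y)=4y(1-y)$ for $1/2\le y\le1$, and $\phi(y)=0$ for $y\ge1$.

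*Theorem 3:* Under Assumption A, if $r<\alpha$, then

$$\limsup G_\infty\le\Big(\int\phi(\theta^2r/\alpha)\,dF(\theta)\Big)^{-1}<\infty.$$

In particular, $G_\infty\to1$ if $r\le\alpha/(2b^2)$.

The proof is in Appendix I. In the last case the exhaustive search is asymptotically optimal, even though the SNR diverges and, for $k<n$, the oracle gain is a power of $Q$.

### B. Estimation task

Let $\mathcal M_T$ be the infimum of $\mathrm E\sum_iI_i(\hat\theta_i-\theta_i)^2$ over all $T$-step policies and all estimators. The next result, proved in Appendix III, shows that the surrogate cost (4) has the same exponent as the actual error.

*Theorem 4:* Suppose Assumption A holds, $b>1$, and $F$ has a density bounded away from zero and infinity on $[1,b]$. Then $\mathcal M_T=KQ^{-\Gamma_T+o(1)}$ for every $2\le T\le\infty$.

### C. Detection task

Let $\mathcal H_T$ be the infimum of the expected number of misclassified cells, $\mathrm E|\widehat\Psi\triangle\Psi|$, over all $T$-step policies and all estimates $\widehat\Psi$. Put $g_0=(r-1+k)_+^2/(4r)$, so that $k-g_0$ is the non-adaptive exponent [9].

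*Theorem 5:* Suppose Assumption A holds and $B=1$. For every $2\le T\le\infty$,

$$\mathcal H_T=Q^{k-\max\{g_0,\,g_\infty\}+o(1)}. \tag{13}$$

Moreover:

(a) $\mathcal H_T/K\to0$ if $r>1-\max(n,k)$, while $\liminf\mathcal H_T/K>0$ if $r<1-\max(n,k)$.

(b) $\mathcal H_T\to0$ if $r>(\sqrt\alpha+\sqrt k)^2$, while $\mathcal H_T\to\infty$ if $r<(\sqrt\alpha+\sqrt k)^2$.

The lower bounds hold under Assumption A alone.

The proof is in Appendix IV.

### D. Discussion

Table I restates the thresholds in terms of $s$.

TABLE I. First-order SNR thresholds for $k<n$, under the assumptions above

| Goal | Cell-by-cell control | $N$-element array |
|---|---|---|
| Polynomial gain | $o(\log Q)$ | $2\log(Q/N)$ |
| Oracle exponent, $T\ge3$ | $2\log(Q/K)$ | $2(\sqrt{\log(Q/N)}+\sqrt{\log(N/K)})^2$ |
| Oracle exponent, $T=2$ | $4\log(Q/K)$ | as for $T\ge3$ if $N^2\le KQ$; otherwise $4\log(Q/K)$ |
| $\mathcal H_T\to0$ | $2\log K$ | $2(\sqrt{\log(Q/N)}+\sqrt{\log K})^2$ |

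The array enters these formulas only through $N$. Joint multi-beam design and null steering cannot improve the exponents obtained with one scan and matched beams. With cell-by-cell control, a third step reaches the oracle exponent at an SNR 3 dB lower than any two-step policy, including ARAP. Further steps do not lower this threshold.

## V. Application: a phased-array radar

Consider a uniform linear array with $N$ elements and a receiver that separates $R$ range-Doppler bins, with one output per bin. Divide each bin into $N$ directions whose steering vectors are the columns of the unnormalized Fourier matrix. Then $Q=NR$ and (2) holds. Cells in different bins are orthogonal at the receiver, and cells in the same bin are orthogonal at the transmitter, so $B=1$. By Appendix V, the theorems apply to this system when the target returns have known phase.

The threshold for polynomial gain is $s=2\log R$. Adding elements raises the attainable gain $N/K$, but it does not lower the per-cell SNR at which that gain begins. For $R=10^4$, the first-order formula puts this threshold near 12.7 dB.

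## VI. Conclusions and future work

For arrays that resolve the scene, we found the exponents of the optimal search gain, estimation error and detection error for every number of steps from two on. A finite array changes the conclusions of [1] in two ways. It caps the gain near $\max(1,N/K)$, and it keeps the gain bounded when the SNR is a fixed fraction of $2\log(Q/N)$.

Theorems 2, 4 and 5 leave factors $Q^{o(1)}$ undetermined. When $B$ is a power of $Q$, as for strongly compressive receivers, Theorem 1 still applies but we have no matching policy. Clustered ROIs and fluctuating returns also remain open.

## Appendix I. Lower bounds on the cost

Fix any sequence of policies indexed by $Q$. For later use we bound the smaller cost $\tilde J=\mathrm E\sum_iI_i/(1+\Lambda_i)$. We show that $T$-step policies satisfy

$$J\ge\tilde J\ge KQ^{-\Gamma_T-o(1)}. \tag{14}$$

By (8) and Cauchy–Schwarz, $\tilde J\ge KQ^{-(n-k)_+-o(1)}$. It remains to prove the bound with $g_T$.

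### A. A planted cell

Choose a cell $\iota$ uniformly, set $X_\iota=v$, and draw the other cells from the prior. Call the resulting law $\mathrm P^v$. For the analysis, add $\iota$ and $(X_j)_{j\ne\iota}$ to $\mathcal F_0$; the policy does not see them. Write $\Lambda(\tau)=\Lambda_\iota(\tau)$ and $\Lambda=\Lambda(\infty)$. Then

$$J=K\int\mathrm E^\theta\Big[\frac1\Lambda\Big]dF(\theta),\qquad \tilde J=K\int\mathrm E^\theta\Big[\frac1{1+\Lambda}\Big]dF(\theta). \tag{15}$$

Let $Z^v$ be the noise martingale $Z_\iota$ computed under the hypothesis $X_\iota=v$, so that $Z^v(\tau)=Z^0(\tau)-v\Lambda(\tau)$. By (9),

$$\frac{d\mathrm P^\theta}{d\mathrm P^v}\Big|_{\mathcal F_\tau}=\exp\{(\theta-v)Z^v(\tau)-(\theta-v)^2\Lambda(\tau)/2\}. \tag{16}$$

In particular, the density of $\mathrm P^v$ with respect to $\mathrm P^0$ is $M(\tau)=\exp\{vZ^v(\tau)+v^2\Lambda(\tau)/2\}$.

Apply Theorem 1 with $x=X$, average over the prior, and keep only the terms with $X_i=0$. With $\sigma=\zeta\wedge\inf\{\tau:M(\tau)\ge\kappa\}$, this gives

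$$\mathrm E^0[M(\sigma)\Lambda]\le\frac{s\,\Delta(\kappa)}{1-p}. \tag{17}$$

*Lemma 2:* Fix $r_1>r$ and put $t=2r_1L$. Fix $v\ge0$ such that $v=0$ or $v^2r_1<\alpha$. Then

$$\mathrm E^v\min(\Lambda,t)\le(1+o(1))s.$$

Moreover, the event $\mathcal E_v=\{\Lambda\le t,\ \sup_\tau|Z^v(\tau)|\le L^{3/4}\}$ satisfies $\mathrm P^v(\mathcal E_v)\ge1-r/r_1-o(1)$.

*Proof:* Let $\mathcal A$ be the event that $|Z^v(\tau)|\le L^{3/4}$ whenever $\Lambda(\tau)\le t$. Stop $Z^v$ when its quadratic variation passes $t$. Doob's inequality then gives $\mathrm P^v(\mathcal A^c)\le t/L^{3/2}\to0$.

If $v=0$, the bound $\sum_i\Lambda_i\le Qs$ gives $\mathrm E^0\Lambda\le s/(1-p)$.

Otherwise take $\zeta=\infty$ and $\kappa=Q^c$ with $v^2r_1<c<\alpha$. Then $\Delta(\kappa)\to1$. On $\mathcal A$, for large $Q$, we have $M(\tau)<\kappa$ as long as $\Lambda(\tau)\le t$. Hence $\min(\Lambda,t)\le\Lambda(\sigma)$ on $\mathcal A$, and (17) gives

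$$\mathrm E^v\min(\Lambda,t)\le\mathrm E^0[M(\sigma)\Lambda(\sigma)]+t\,\mathrm P^v(\mathcal A^c)\le(1+o(1))s.$$

In both cases, Markov's inequality yields the second claim. ■

### B. Any number of steps

Take $r_1$ and $v\le1$ as in Lemma 2, and let $\epsilon>0$. On $\mathcal E_v$, uniformly for $\theta\in[1,1+\epsilon]$, (16) gives

$$\frac{d\mathrm P^\theta}{d\mathrm P^v}\ge Q^{-(1+\epsilon-v)^2r_1-o(1)},\qquad \frac{d\mathrm P^0}{d\mathrm P^v}\ge Q^{-v^2r_1-o(1)}. \tag{18}$$

Also $1+\Lambda\le Q^{o(1)}$ on this event. By (15) and Lemma 2,

$$\tilde J\ge KQ^{-(1+\epsilon-v)^2r_1-o(1)}.$$

Let $\epsilon\downarrow0$, $r_1\downarrow r$ and $v\to\min\{1,\sqrt{\alpha/r}\}$ through admissible values. Then $(1+\epsilon-v)^2r_1\to g_\infty$.

### C. Two steps

Only $r>4\alpha$ remains. Take $v=1/2$, $r_1>r$, $t=2r_1L$ and $\kappa=Q^{r_1/4+\epsilon}$. Let $\zeta$ be the end of the first step, and define

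$$\mathcal E=\Big\{\Lambda(\zeta)\le t,\ \sup_{\tau\le\zeta}|Z^v(\tau)|\le L^{3/4}\Big\}\in\mathcal F_\zeta.$$

The first batch is independent of $\iota$, so $\mathrm E^v\Lambda(\zeta)\le s$. Markov's and Doob's inequalities give $\mathrm P^v(\mathcal E)\ge1-r/r_1-o(1)$.

For large $Q$ we have $\sigma=\zeta$ on $\mathcal E$. The second batch is fixed at time $\zeta$, so the final energy $\Lambda$ is $\mathcal F_\zeta$-measurable. Thus (17) gives

$$\mathrm E^v[\Lambda;\mathcal E]=\mathrm E^0[M(\zeta)\Lambda;\mathcal E]\le Q^{r_1/4+\epsilon-\alpha+o(1)}.$$

By Cauchy–Schwarz, $\mathrm E^v[(1+\Lambda)^{-1};\mathcal E]\ge Q^{\alpha-r_1/4-\epsilon-o(1)}$.

Now change measure to $\theta\in[1,1+\epsilon]$ on $\mathcal F_\zeta$. By (16), the density on $\mathcal E$ is at least $Q^{-(1/2+\epsilon)^2r_1-o(1)}$. Letting $\epsilon\downarrow0$ and $r_1\downarrow r$ gives $\tilde J\ge KQ^{\alpha-r/2-o(1)}$. This proves (14). ■

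### D. Proof of Theorem 3

Fix $\theta$ with $\theta^2r<\alpha$, choose $r_1\in(r,\alpha/\theta^2)$, and put $t=2r_1L$ and $\lambda=\min(s,t/2)$. Then

$$\frac1\Lambda\ge\frac2\lambda-\frac{\min(\Lambda,t)}{\lambda^2}.$$

For $\Lambda\le t$ this is a tangent line bound, and for $\Lambda>t$ the right side is nonpositive. Lemma 2 with $v=\theta$ gives $\liminf s\,\mathrm E^\theta[1/\Lambda]\ge\phi(r/r_1)$. Let $r_1\uparrow\alpha/\theta^2$ and apply Fatou's lemma in (15). The resulting integral is positive because $F$ has mass near 1. ■

## Appendix II. Analysis of the two algorithms

If $\Gamma_T=0$, the exhaustive search attains (12). Otherwise $k<n$ and $r>\alpha$, so the algorithms are defined.

Let $\ell_i$ be the strength of the matched beam sent to cell $i$ in the last step, with $\ell_i=0$ if there is none. For large $Q$ we have $\Lambda_i\ge\max(1,\ell_i)$, so it suffices to bound

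$$\bar J=\mathrm E\sum_iI_i\min(1,1/\ell_i)\ge J.$$

An event is *overwhelming* if its complement has probability $O(Q^{-c})$ for every $c$. Such complements contribute negligibly to $\bar J$.

Put $\tilde X=\rho X$. Substituting (1) into Step 1 gives $z=\mu\tilde X+\xi$, where $\xi\sim\mathcal N(0,\rho)$ is independent of $X$. Since $\tilde X_i-X_i$ is independent of $I_i$ and $\|\rho-\mathrm I\|\le B$,

$$\mathrm E\sum_iI_i(\tilde X_i-X_i)^2=p\,\mathrm E\|(\rho-\mathrm I)X\|^2\le pB^2b^2K\le KQ^{k-n+o(1)}. \tag{19}$$

Call a target *disturbed* if $|\tilde X_i-X_i|>1/\mu$. By (19), disturbed targets contribute at most $KQ^{k-n+o(1)}$ to $\bar J$. An undisturbed target satisfies

$$z_i\ge\mu-1+\xi_i. \tag{20}$$

*Lemma 3:* Fix $C>0$. With overwhelming probability, $\|\tilde X\|^2\le KQ^{o(1)}$ and

$$\#\{i:z_i>u\}\le Q^{o(1)}\big(Qe^{-u^2/2}+K\big)\quad\text{for all }0\le u\le C\sqrt L.$$

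*Proof:* By Chernoff's bound, $|\Psi|\le2K$ is overwhelming, and it implies $\|\tilde X\|^2\le2B^2b^2K$. At most $\mu^2\|\tilde X\|^2$ cells have $\mu\tilde X_i>1$. It remains to count the cells with $\xi_i>u-1$.

For an integer $j\in[0,L]$, let $f_j=(\sum_i(\xi_i-j)_+^2)^{1/2}$. Then $\mathrm Ef_j^2\le Qe^{-j^2/2}$, and $f_j$ is a $\sqrt B$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [18, Thm. 5.6] gives

$$\Pr(f_j>\mathrm Ef_j+\sqrt B\,L)\le e^{-L^2/2}.$$

With overwhelming probability, for all these $j$,

$$\#\{i:\xi_i>j+1\}\le f_j^2\le2Qe^{-j^2/2}+2BL^2.$$

For $u\ge2$, take $j=\lfloor u\rfloor-2$ and use $e^{-j^2/2}\le e^{-u^2/2+3u}$. For $u<2$, the trivial count $Q$ suffices. ■

### A. Algorithm 1

By Lemma 3, $|S_1|\le NQ^{-\epsilon+o(1)}$ with overwhelming probability. By (6), it is then overwhelming that $|\hat x_i-\tilde X_i|<1/4$ for all $i\in S_1$.

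On this event every member of $S_2$ has $\tilde X_i>1/4$. Hence $|S_2|\le16\|\tilde X\|^2\le KQ^{o(1)}$, and $\ell_i\ge Q^{n-k-o(1)}$ on $S_2$. Also, for large $Q$, every undisturbed target in $S_1$ belongs to $S_2$. By (20), an undisturbed target outside $S_1$ has $\xi_i\le z_0+1-\mu$. The Gaussian tail bound gives

$$\bar J\le KQ^{o(1)}\Big(Q^{k-n}+Q^{-(\sqrt r-\sqrt{\bar\alpha})^2}\Big).$$

### B. Algorithm 2

With $z_1=z_0+2(\log D)/\mu=O(\sqrt L)$, we can write

$$d_i=\mathbf 1\{z_i>z_0\}+\int_{z_0}^{z_1}\frac\mu2e^{\mu(u-z_0)/2}\,\mathbf 1\{z_i>u\}\,du.$$

Lemma 3 gives, with overwhelming probability,

$$\sum_id_i\le Q^{o(1)}\Big(Q\sup_{u\ge z_0}e^{\mu(u-z_0)/2-u^2/2}+KD\Big).$$

If $\mu^2\le8\bar\alpha L$, then $z_0\ge\mu/2$ and the supremum is attained at $u=z_0$. Otherwise it is attained at $u=\mu/2$. In both cases it equals $Q^{-\bar\alpha}$. Thus $\sum_id_i\le Q^{n-\epsilon+o(1)}\le N$, and so $\ell_i\ge d_i$. For every $\eta\in[0,\mu/2]$ it follows that

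$$\min(1,1/\ell_i)\le D^{-1}+e^{-\eta(z_i-z_0)}.$$

Using (20) and the independence of $\xi$ and $X$,

$$\bar J\le KQ^{o(1)}\Big(D^{-1}+e^{-\eta(\mu-z_0)+\eta^2/2}\Big).$$

In the first case, $\eta=\mu-z_0$ makes the last term $Q^{-(\sqrt r-\sqrt{\bar\alpha})^2+o(1)}$. In the second, $\eta=\mu/2$ makes it $Q^{\bar\alpha-r/2+o(1)}$.

Letting $\epsilon\downarrow0$ in both algorithms and combining with (14) proves Theorem 2. ■

## Appendix III. Proof of Theorem 4

*Upper bound.* If $\Gamma_T=0$, take $\hat\theta_i=1$. Otherwise run the relevant algorithm. When $\ell_i\ge1$, let $\hat\theta_i$ be the estimate (6) from the last step, and let $\hat\theta_i=1$ for the other cells. The expected ROI error is at most $b^2\bar J$ plus the left side of (19). Appendix II bounds both terms.

*Lower bound.* Draw $\theta\sim F$, use the law $\mathrm P^\theta$, and give the estimator all of $\mathcal F_\infty$. If $f$ is the density of $F$, the posterior density of $\theta$ is proportional to $f(\theta)\exp\{\theta Z^0(\infty)-\theta^2\Lambda/2\}$.

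Call $\theta$ *regular* if $|Z^\theta(\infty)|\le L\sqrt{1+\Lambda}$. The variable $\exp\{cZ^\theta(\infty)-c^2\Lambda/2\}$ has mean one under $\mathrm P^\theta$. Averaging over $c\sim\mathcal N(0,1)$ gives

$$\mathrm E^\theta\Big[(1+\Lambda)^{-1/2}\exp\frac{Z^\theta(\infty)^2}{2(1+\Lambda)}\Big]=1.$$

So the true $\theta$ is irregular with probability at most $\delta=\sqrt{1+Ns}\,e^{-L^2/2}$.

Put $\eta=1/(L\sqrt{1+\Lambda})$. By (16), the likelihood at any point within $\eta$ of a regular $\theta$ is at least $e^{-2}$ times its value at $\theta$. For large $Q$, these points cover a length at least $\eta$ of $[1,b]$. The posterior density at a regular point is therefore at most $C/\eta$, where $C=e^2\sup f/\inf f$.

Hence, for any estimate $\hat\theta$, the posterior probability that $\theta$ is regular and $|\hat\theta-\theta|\le\eta/(4C)$ is at most $1/2$. It follows that

$$\mathrm E(\hat\theta-\theta)^2\ge\frac{\mathrm E\eta^2}{32C^2}-\delta=\frac{\tilde J/K}{32C^2L^2}-\delta.$$

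For $\hat\theta=\hat\theta_\iota$, the left side is the expected ROI error divided by $K$. Now apply (14). ■

## Appendix IV. Proof of Theorem 5

*Lower bound.* The expected number of errors equals

$$K\int\mathrm P^\theta(\iota\notin\widehat\Psi)\,dF(\theta)+(Q-K)\,\mathrm P^0(\iota\in\widehat\Psi). \tag{21}$$

By Lemma 2, one of the events $\mathcal E_v\cap\{\iota\in\widehat\Psi\}$ and $\mathcal E_v\cap\{\iota\notin\widehat\Psi\}$ has $\mathrm P^v$-probability bounded away from zero. Apply (18) and take limits as in Appendix I-B. For every $0\le v\le\min\{1,\sqrt{\alpha/r}\}$, the exponent of (21) is then at least

$$\min\{k-(1-v)^2r,\ 1-v^2r\}.$$

The first entry is the smaller one when $v\le v_*:=(r+1-k)/(2r)$. Choosing $v=\min\{1,\sqrt{\alpha/r},v_*\}$ gives $k-\max\{g_0,g_\infty\}$.

*Upper bound.* Since $B=1$, the statistics $z_i=\mu X_i+\xi_i$ of Step 1 are independent. The empty estimate has exponent $k$. If $r>1-k$, thresholding $z_i$ at $v_*\mu$ has exponent $k-g_0$. It remains to attain $k-g_\infty$ when $r>\alpha$.

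If $g_\infty\le k-n$, threshold at $\sqrt{2\alpha L}$. The expected error is at most $Q^n+Q^{k-g_\infty+o(1)}$, which suffices.

If $g_\infty>k-n$, take a small $\epsilon>0$ and put $z_0=\sqrt{2(\alpha+\epsilon)L}$. Set $z_1=\infty$ if $k<n$, and $z_1=\mu-\sqrt{2(k-n+\epsilon)L}$ otherwise. For small $\epsilon$ and large $Q$ we have $z_1>z_0$. Reject the cells with $z_i\le z_0$, accept those with $z_i>z_1$, and classify the rest by Step 2 of Algorithm 1.

The number of retested cells is binomial with mean at most $Q^{n-\epsilon+o(1)}$. With overwhelming probability it is at most $Q^{n-\epsilon/2}$, and all these cells are then classified correctly. Wrong rejections at Step 1 number at most $Q^{k-(\sqrt r-\sqrt{\alpha+\epsilon})^2+o(1)}$ on average. Wrong acceptances at Step 1 occur only if $k\ge n$, and number at most $Q^{1-(\sqrt r-\sqrt{k-n+\epsilon})^2+o(1)}$ on average.

At $\epsilon=0$, the first exponent minus the second equals

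$$2\big(\sqrt\alpha-\sqrt{k-n}\big)\big(\sqrt r-\sqrt\alpha-\sqrt{k-n}\big)>0.$$

Letting $\epsilon\downarrow0$ proves (13).

*The thresholds.* Both $g_0$ and $g_\infty$ are strictly increasing in $r$ where they are positive. We have $g_\infty=k$ at $r=(\sqrt\alpha+\sqrt k)^2$, and $g_0=k$ at the larger value $r=(1+\sqrt k)^2$. So (13) implies (b). It also implies the first half of (a).

For the second half, choose $r_1>r$, $\epsilon>0$ and $c$ with $(1+\epsilon)^2r_1<c<\min(\alpha,1-k)$. We may assume that (21) is at most $K$, so that $\mathrm P^0(\iota\in\widehat\Psi)\le p/(1-p)$. For $\theta\in[1,1+\epsilon]$ and large $Q$, we have $d\mathrm P^\theta/d\mathrm P^0\le Q^c$ on $\mathcal E_\theta$. Lemma 2 gives

$$\mathrm P^\theta(\iota\notin\widehat\Psi)\ge\mathrm P^\theta(\mathcal E_\theta)-\frac{Q^cp}{1-p}\ge1-\frac r{r_1}-o(1).$$

Fatou's lemma in (21) finishes the proof. ■

## Appendix V. Complex arrays

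Let $a_i$, $h_i$ and $w_m$ be complex, with conjugate transposes in (1) and (2). The scene stays real, and the noise has independent standard real and imaginary parts. Define

$$\rho_{ij}=\frac{(h_i^*h_j)(a_j^*a_i)}N,\qquad \rho^\circ_{ij}=\frac{(h_i^*h_j)(a_i^*a_j)}N,\qquad B=\max(\|\rho\|,\|\rho^\circ\|).$$

All the results hold with this $B$.

In Theorem 1, take $u_i=a_i^*w_m$ and $Z_i=\operatorname{Re}\int\bar u_ih_i^*\,dW$, so that $\beta_i$ is complex. The two real noise coordinates of output $q$ drive $U$ through the Hermitian matrices $(C_q+C_q^*)/2$ and $(C_q-C_q^*)/(2\mathrm i)$. Their squares add up to $(C_qC_q^*+C_q^*C_q)/2$. The computation after (11), applied to $\bar\rho$ and to $\rho^\circ$, bounds both $\sum_qC_qC_q^*$ and $\sum_qC_q^*C_q$ by $B\sum_i|\beta_i|^2\Pi_i$. So the drift is again nonpositive.

In the algorithms, use $z_i=\mu^{-1}\operatorname{Re}\sum_m(w_m^*a_i)h_i^*y_m$ and $\hat x_i=\operatorname{Re}(h_i^*y)/\sqrt\ell$. This replaces $\rho$ by $\operatorname{Re}\rho$, whose norm is at most $B$. The other arguments are unchanged.

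## References

[1] E. Bashan, R. Raich, and A. O. Hero III, "Adaptive sampling: Efficient search schemes under resource constraints," technical report, October 2007.

[2] D. Wei and A. O. Hero III, "Multistage adaptive estimation of sparse signals," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013.

[3] D. Wei and A. O. Hero III, "Performance guarantees for adaptive estimation of sparse signals," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] E. Posner, "Optimal search procedures," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[5] E. Bashan, G. Newstadt, and A. O. Hero III, "Two-stage multiscale search for sparse targets," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[6] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

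[8] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, 2014.

[9] C. R. Genovese, J. Jin, L. Wasserman, and Z. Yao, "A comparison of the lasso and marginal regression," *J. Mach. Learn. Res.*, vol. 13, 2012.

[10] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, 2018.

[11] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] M. A. Davenport, A. K. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[13] N. Ghaddar, K. M. Attiah, and W. Yu, "Active MIMO sensing: Optimality conditions and exploration-exploitation tradeoff," arXiv:2604.17582, 2026.

[14] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

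[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[16] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[17] G. Lorden, "Asymptotic efficiency of three-stage hypothesis tests," *Ann. Statist.*, vol. 11, 1983.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
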